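# Greedy Coordinate Descent: A Short Proof of the Correct Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent is attractive in high dimensions because its iteration count need not depend on the number of variables. The basic theorem of Dhillon, Ravikumar and Tewari asserts that its error after $t$ steps is at most $\kappa_1\|w^0-w^*\|_1^2/(2t)$. We show that this statement is false, so that no proof of it at full strength exists. It fails by a factor proportional to the dimension, even when the solution is unique and 1-sparse. We then give a short proof that the same inequality holds with $t^{1/5}$ in place of $t$, for the same algorithm and with the same hypotheses and constant. The exponent $1/5$ is best possible. The version for composite objectives is also false. For regularizers such as the $\ell_1$ norm, however, shrinking the iterate before each step recovers the claimed bound up to a factor of four.

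## 1 Introduction

Many estimation problems have a very large number of parameters, of which few are nonzero at the optimum. A natural method for such problems updates one coordinate at a time, choosing the largest partial derivative in absolute value. Dhillon, Ravikumar and Tewari [3] reduce this choice to nearest neighbor search. Their running times rest on a convergence theorem [3, Lemma 1], extended to composite objectives in [3, Lemma 8], which states that

$$\mathcal L(w^t)-\mathcal L(w^*)\le \frac{\kappa_1\|w^0-w^*\|_1^2}{2t}. \tag{1}$$

The argument in [3] replaces $\|w^t-w^*\|_1$ by $\|w^0-w^*\|_1$, although a greedy step can increase the $\ell_1$ distance to the solution. Later analyses, such as that of Karimireddy et al. [6], use the radius of a level set instead, which sparsity of the solution does not control. *What rate holds in terms of the initial distance alone?*

We show that (1) is false for any choice of the constant, and that the correct exponent of $t$ is $1/5$. We therefore do not prove the theorem as printed. We prove its correction with the optimal exponent, using one telescoping sum and one monotone quantity.

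The closest earlier argument is due to Mukherjee, Rudin and Schapire [9], who obtain the exponent $1/5$ for AdaBoost. The monotone quantity in our proof is essentially theirs. Arguments of this type go back to DeVore and Temlyakov [2], and Temlyakov [13] treats related greedy expansions for convex objectives. The proof in [9] turns the invariant into a recurrence of the form $\epsilon_{k+1}\le\epsilon_k-c\,\epsilon_k^6$ and solves it with a separate lemma. Our simplification is to replace that part by the expansion of a square. Richtárik and Qian [12] also control distances by path length, and obtain the exponent $1/3$ for a different method with prescribed step lengths.

For least squares with unit columns, greedy coordinate descent is matching pursuit. The lower bounds of Livshitz and Temlyakov [8] and of Klusowski and Siegel [7] already rule out a $1/t$ rate for its squared error over infinite dictionaries. Our first counterexample is much shorter than those constructions and is finite-dimensional. Our second shows that $1/5$ is optimal for general smooth convex losses, which to our knowledge is new. It does not settle the conjecture of [9] about AdaBoost itself.

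## 2 Setup and Notation

We minimize a convex differentiable function $\mathcal L:\mathbb R^p\to\mathbb R$ under the assumptions of [3].

**Assumption A1.** For some $\kappa_1>0$ and all $v,w$, we have $\|\nabla\mathcal L(w)-\nabla\mathcal L(v)\|_\infty\le\kappa_1\|w-v\|_1$.

**Assumption A2.** There is a minimizer $w^*$ with $\|w^*\|_0=s$ and $\|w^*\|_\infty\le B$.

Our convergence proofs use A2 only for the existence of $w^*$.

### 2.1 Coordinate Descent

Integrating A1 along a segment gives

$$\mathcal L(v+d)\le\mathcal L(v)+\langle\nabla\mathcal L(v),d\rangle+\frac{\kappa_1}2\|d\|_1^2. \tag{2}$$

In particular, the step $d=-\kappa_1^{-1}\nabla_j\mathcal L(v)\,e_j$ lowers the objective by at least $|\nabla_j\mathcal L(v)|^2/(2\kappa_1)$.

### 2.2 Greedy Coordinate Descent

> **Algorithm 1** Greedy Coordinate Descent [3]
>
> Given $w^0$, for $k=0,1,\dots$:
> 1. Choose $j\in\arg\max_l|\nabla_l\mathcal L(w^k)|$.
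> 2. Set $w^{k+1}=w^k-\kappa_1^{-1}\nabla_j\mathcal L(w^k)\,e_j$.

Our main result is the following correction of (1).

**Lemma 1.** Under A1 and A2, the iterates of Algorithm 1 satisfy, for every $t\ge1$,

$$\mathcal L(w^t)-\mathcal L(w^*)\le\frac{\kappa_1\|w^0-w^*\|_1^2}{2\,t^{1/5}}.$$

*Proof.* The case $w^0=w^*$ is trivial. Otherwise, rescale the variable and the objective so that $\kappa_1=\|w^0-w^*\|_1=1$. Write

$$\epsilon_k=\mathcal L(w^k)-\mathcal L(w^*),\qquad \gamma_k=\|\nabla\mathcal L(w^k)\|_\infty,\qquad a_k=1+\gamma_0+\dots+\gamma_{k-1}.$$

Step $k$ has length $\gamma_k$, so $\|w^k-w^*\|_1\le a_k$. Convexity and (2) give

$$\epsilon_k\le a_k\gamma_k,\qquad \epsilon_{k+1}\le\epsilon_k-\tfrac12\gamma_k^2,\qquad \epsilon_0\le\tfrac12. \tag{3}$$

Hence, for $k<t$,

$$a_{k+1}^2-a_k^2\ \ge\ 2a_k\gamma_k\ \ge\ 2\epsilon_k\ \ge\ 2\epsilon_t,$$

$$\epsilon_{k+1}\sqrt{a_{k+1}}\ \le\ \epsilon_k\Big(1-\frac{\gamma_k}{2a_k}\Big)\cdot\sqrt{a_k}\Big(1+\frac{\gamma_k}{2a_k}\Big)\ \le\ \epsilon_k\sqrt{a_k}.$$

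The first line sums to $2t\epsilon_t\le a_t^2$, and the second gives $\epsilon_t\sqrt{a_t}\le\frac12$. Therefore $2t\epsilon_t^5\le(\epsilon_t\sqrt{a_t})^4\le\frac1{16}$, which is the claim. $\square$

The inequality $2t\epsilon_t\le a_t^2$ says that (1) becomes true, with its constant, once the length of the path travelled is added to the initial distance.

## 3 Multiplicative Greedy

The same proof tolerates an inexact choice of coordinate.

**Lemma 2.** Assume A1 and A2, and let $c\in(0,1]$. Suppose each step of Algorithm 1 uses a coordinate $j$ with $|\nabla_j\mathcal L(w^k)|\ge c\,\|\nabla\mathcal L(w^k)\|_\infty$. Then, for $t\ge1$,

$$\mathcal L(w^t)-\mathcal L(w^*)\le\frac{\kappa_1\|w^0-w^*\|_1^2}{2\,(ct)^{c/(c+4)}}.$$

The proof is in the Supplementary Material.

## 4 Hard Instances

Call a convex loss a *unit instance* if it satisfies A1 with $\kappa_1=1$ and has a unique minimizer $w^*$, with $\|w^*\|_0=\|w^*\|_1=1$. Then A2 holds with $s=B=1$. We always start at $w^0=0$, so (1) would bound the error by $1/(2t)$.

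It is convenient to number coordinates from $0$ and to place the minimizer at the origin. Suppose that $f$ is convex, satisfies A1 with constant $1$, vanishes at $0$ and is positive elsewhere. Then $\mathcal L(w)=D^{-2}f(D(w+e_0))$ is a unit instance for every $D>0$. Its error at time $t$ is $f(x^t)/D^2$, where $x^t$ is the iterate of Algorithm 1 on $f$ from $x^0=De_0$.

Both constructions use the one-sided Huber function

$$h_\delta(u)=\begin{cases}0,&u\le0,\\ u^2/2,&0\le u\le\delta,\\ \delta u-\delta^2/2,&u\ge\delta.\end{cases}$$

It is convex, and its derivative is 1-Lipschitz with values in $[0,\delta]$.

### 4.1 Failure of the $1/t$ Rate

**Lemma 3.** For every $p\ge5$ there are a unit instance on $\mathbb R^p$ and a time $t$ such that Algorithm 1, however ties are broken, satisfies

$$\mathcal L(w^t)-\mathcal L(w^*)>\frac{p-1}{32\,t}.$$

In particular, (1) is false for $p\ge17$.

*Proof.* Let $n=p-1$, $D=\sqrt n$ and $S(x)=x_1+\dots+x_n$. For $0\le\mu<1$ put

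$$f(x)=(1-\mu)\sum_{j=1}^n h_{2^{-j}}\Big(\frac{x_0}{\sqrt n}-x_j\Big)+\frac\mu2\big(x_0^2+S(x)^2\big).$$

This function is convex. Its gradient is continuous and piecewise linear, with all Jacobian entries in $[-1,1]$, so A1 holds with constant $1$. If $\mu>0$, then $f(x)=0$ forces $x_0=0$, all $x_j\ge0$ and $S(x)=0$. Thus $0$ is the only minimizer.

First take $\mu=0$. From $x^0=\sqrt n\,e_0$, the algorithm raises $x_j$ from $0$ to $1$ in $2^j$ equal steps, for $j=1,\dots,n$ in turn. Indeed, before each step of stage $j$,

$$\nabla_if=0\ \ (1\le i<j),\qquad \nabla_if=-2^{-i}\ \ (i\ge j),\qquad 0<\nabla_0f<\frac{2^{1-j}}{\sqrt n}\le2^{-j}.$$

So $j$ is the unique greedy choice, and $S=n$ after $N=2^{n+1}-2$ steps.

Now take $\mu=1/(2T)$ for a large integer $T$. The first $N$ choices were determined by finitely many strict inequalities. By continuity they are unchanged for large $T$, and $S(x^N)\ge n/\sqrt2$.

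We have $\nabla_jf\le\mu S$ everywhere for $j\ge1$, and a step in coordinate $0$ does not change $S$. Thus each later step retains at least a fraction $1-\mu$ of $S$. Since $(1-\mu)^T\ge\frac12$, at time $t=N+T$ we get

$$\frac{f(x^t)}{D^2}\ge\frac{\mu\,S(x^t)^2}{2n}\ge\frac{n}{32\,T}>\frac n{32\,t}.\qquad\square$$

### 4.2 Optimality of the Exponent

**Lemma 4.** For every $\alpha>1/5$ and $C>0$ there are a unit instance and a time $t\ge1$ such that Algorithm 1, with ties broken by least index, satisfies

$$\mathcal L(w^t)-\mathcal L(w^*)>C\,t^{-\alpha}.$$

In the construction, given in the Supplementary Material, every step moves a fresh coordinate away from the solution. Reaching distance $a$ takes roughly $a^{5/2}$ steps, and the error is then still roughly $a^{-1/2}$. Both estimates in the proof of Lemma 1 are therefore nearly tight on the same run.

## 5 Overall Time Complexity

Start from $w^0=0$, so that $\|w^0-w^*\|_1\le sB$. By Lemma 1, accuracy $\epsilon$ is reached within

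$$\left\lceil\Big(\frac{\kappa_1s^2B^2}{2\epsilon}\Big)^5\right\rceil$$

exact greedy steps. The qualitative conclusion of [3] thus survives: the dimension enters only through the cost of one step. By Lemma 4, the power $5$ cannot be lowered in a dimension-free bound. The next section lowers it to $1$ by a small change to the algorithm.

## 6 Non-Smooth Objectives

Now let $w^*$ minimize $F=\mathcal L+\mathcal R$, where $\mathcal R(w)=\sum_j\mathcal R_j(w_j)$ and each $\mathcal R_j:\mathbb R\to\mathbb R$ is convex. The bound (1) is claimed for $F$ in [3, Lemma 8]. Lemma 3 already refutes this, with $\mathcal R=0$. General regularizers meet a second obstacle, which affects every method that starts at $0$ and adds at most one nonzero coordinate per step. (Nutini et al. [11] give related examples for particular selection rules.)

**Lemma 5.** For all $p$ and $M>0$ there is a composite problem with $\kappa_1=1$ and $w^*=(1,\dots,1)$ such that $F(w)-F(w^*)>M$ whenever $\|w\|_0<p$.

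*Proof.* Take $\mathcal L(w)=\frac12\sum_j(w_j-M-1)^2$ and $\mathcal R_j(u)=M\max\{u-1,0\}$. The objective is separable. Each summand is minimized at $1$, and its value at $0$ exceeds its minimum by $M+\frac12$. $\square$

We therefore assume that $\mathcal R$ is *positively homogeneous*, meaning $\mathcal R(\theta w)=\theta\mathcal R(w)$ for $\theta\ge0$. This covers $\mathcal R=0$ and $\mathcal R=\lambda\|\cdot\|_1$. The following method is the look-ahead algorithm of [3] with one added line, the first.

> **Algorithm 2** Look-Ahead Greedy Descent with Shrinking
>
> Given weights $\theta_k\in[0,1]$, set $w^0=0$. For $k=0,1,\dots$:
> 1. Shrink: $v=(1-\theta_k)w^k$.
> 2. For each $l$, let $\eta_l$ minimize $u\mapsto\nabla_l\mathcal L(v)\,u+\frac{\kappa_1}2u^2+\mathcal R_l(v_l+u)$.
> 3. Choose $j\in\arg\max_l|\eta_l|$ and set $w^{k+1}=v+\eta_je_j$.

**Lemma 6.** Suppose that $\mathcal L$ satisfies A1 and $\mathcal R$ is positively homogeneous, and let $t\ge1$.

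(a) With $\theta_k=2/(k+2)$, Algorithm 2 satisfies
$$F(w^t)-F(w^*)\le\frac{2\kappa_1\|w^0-w^*\|_1^2}{t+1}.$$

(b) If $\mathcal L$ is quadratic and $\mathcal R=0$, then with $\theta_k=1/(k+1)$ it satisfies (1) as printed.

Shrinking is a known device. It appears in relaxed greedy approximation [1, 5], where (b) is essentially classical, in a variant of AdaBoost [9], and in conditional gradient methods for gauge regularizers [14]. The weights in (a) are the usual Frank–Wolfe weights [4].

Our observation is that shrinking suits the look-ahead rule, because a subgradient of a homogeneous regularizer at *any* point is a linear minorant of it. The proof then needs neither a level set nor the division into good and bad steps used in [6]. When $\mathcal R=0$, the greedy step is still the nearest neighbor query of [3], now made at $v$.

## References

[1] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94, 2008.

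[2] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

[3] I. S. Dhillon, P. Ravikumar, and A. Tewari. Nearest neighbor based greedy coordinate descent. In *NIPS*, pages 2160–2168, 2011.

[4] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[5] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1):608–613, 1992.

[6] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. arXiv:1810.06999, 2018.

[7] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[8] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constructive Approximation*, 19:509–523, 2003.

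[9] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. arXiv:1106.6024, 2011.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[12] P. Richtárik and X. Qian. Broximal gradient descent in general norms: Convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

[13] V. N. Temlyakov. Greedy expansions in convex optimization. arXiv:1206.0393, 2012.

[14] Y. Yu, X. Zhang, and D. Schuurmans. Generalized conditional gradient for sparse estimation. arXiv:1410.4828, 2014.

# Supplementary Material

## 7 Proof of Lemma 2

Normalize as in Lemma 1, but let $\gamma_k$ be the length of the step actually taken. The first inequality of (3) becomes $c\,\epsilon_k\le a_k\gamma_k$, and the other two are unchanged. Summing $a_{k+1}^2-a_k^2\ge2c\,\epsilon_t$ gives $2ct\,\epsilon_t\le a_t^2$. Moreover,

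$$\epsilon_{k+1}\,a_{k+1}^{c/2}\le\epsilon_k\Big(1-\frac{c\gamma_k}{2a_k}\Big)\cdot a_k^{c/2}\Big(1+\frac{c\gamma_k}{2a_k}\Big)\le\epsilon_k\,a_k^{c/2}.$$

Hence $ct\,(2\epsilon_t)^{1+4/c}\le(2\epsilon_ta_t^{c/2})^{4/c}\le1$. $\square$

## 8 Proof of Lemma 4

The loss is a smoothed maximum of convex pieces. We choose the pieces as the run proceeds, in the manner of a resisting oracle [10].

**Parameters.** Since $\alpha>1/5$, we can fix $\beta>3/2$ with $\alpha(\beta+1)>\beta-1$. Fix $q\in(0,1)$ so close to $1$ that $b:=2/q-3/2<\beta-1$. Put

$$\delta_m=m^{-\beta},\qquad\sigma_m=(1-q)\delta_m.$$

Choose an integer $D\ge2$ so large that

$$\frac4{1-q}\sum_{m\ge D}\delta_m\le1-q,\qquad (m-b)\,\delta_m\ge(m+1)\,\delta_{m+1}\quad\text{for all }m\ge D. \tag{4}$$

The second condition can be met because $(m+1)\delta_{m+1}/\delta_m=m-(\beta-1)+O(1/m)$. Let $M\ge2D$ be an integer, which will tend to infinity while $\beta,q,D$ stay fixed. The coordinates are $0,1,\dots,\lceil M^{1+\beta}\rceil$.

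**The loss.** For indices $n_D,\dots,n_M$ specified below, define

$$P_m(x)=q\delta_m\sum_{j\le n_m}x_j+\sum_{j>n_m}\big(q\,h_{\delta_m}(x_j)-\delta_mx_j\big).$$

Let $f_{M+1}(x)=q\delta_{M+1}\sum_jh_1(|x_j|)$. For $m=M,\dots,D$ in turn, let

$$f_m=f_{m+1}+\sigma_m^{-1}h_{\sigma_m}(P_m-f_{m+1}). \tag{5}$$

We take $f=f_D$. The map $(y,z)\mapsto z+\sigma^{-1}h_\sigma(y-z)$ is convex and nondecreasing in both arguments, so each $f_m$ is convex. Also,

$$\max\{f_{m+1},\,P_m-\sigma_m\}\le f_m\le\max\{f_{m+1},\,P_m\}. \tag{6}$$

Thus $f(0)=0$, and $f\ge f_{M+1}>0$ elsewhere.

**Smoothness.** Differentiating (5) gives

$$\nabla f_m=\pi_m\nabla P_m+(1-\pi_m)\nabla f_{m+1},\qquad\pi_m=\sigma_m^{-1}h_{\sigma_m}'(P_m-f_{m+1})\in[0,1]. \tag{7}$$

We have $\|\nabla P_m\|_\infty\le\delta_m$, and hence $\|\nabla f_m\|_\infty\le\delta_m$ by downward induction. So $\|\nabla P_m-\nabla f_{m+1}\|_\infty\le2\delta_m$, and $\pi_m$ is $(2\delta_m/\sigma_m)$-Lipschitz for the $\ell_1$ norm.

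Let $K_m$ be the best constant in A1 for $f_m$. Both $P_m$ and $f_{M+1}$ satisfy A1 with constant $q$. Subtracting (7) at two points yields

$$K_m\le\max\{q,K_{m+1}\}+4\delta_m^2/\sigma_m.$$

By (4), $K_D\le1$, whatever the indices $n_m$ are.

**The indices.** We define points and their norms

$$x^k=(D,\gamma_1,\dots,\gamma_k,0,\dots,0),\qquad S_k=\|x^k\|_1,$$

with every $\gamma_j\in(0,1)$. The index $n_m$ is the first $k$ with $S_k\ge m$. Thus $n_D=0$ and $m\le S_{n_m}<m+1$.

Suppose $x^k$ has been defined and $m=\lfloor S_k\rfloor<M$. Then $n_D,\dots,n_m$ are known and are at most $k$, so $P_D,\dots,P_m$ are known. Replace $f_m$ by $P_m-\sigma_m/2$, apply (5) at levels $m-1,\dots,D$, and call the result $\tilde f$. By (7),

$$\nabla\tilde f(x^k)=\sum_{l=D}^m\omega_l\nabla P_l(x^k)$$

for nonnegative weights $\omega_l$ with sum $1$. Define

$$\gamma_{k+1}=\sum_{l=D}^m\omega_l\delta_l\in[\delta_m,\delta_D].$$

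Every step has length at least $\delta_M$. The construction therefore stops, at time $t:=n_M\le M^{1+\beta}$, before the coordinates run out.

For $l\le m$ we have $\nabla_jP_l(x^k)=-\delta_l$ when $j>k$. When $j\le k$ we have $|\nabla_jP_l(x^k)|<\delta_l$, because $x_j^k>0$ and $0<q<1$. So the greedy step for $\tilde f$ at $x^k$, with ties broken by least index, leads exactly to $x^{k+1}$.

**Later pieces do not alter the run.** Let $0\le k\le t$ and $m=\lfloor S_k\rfloor$. The numbers $\gamma_j$ with $n_m<j\le k$ sum to less than $1$. Each is at least $\delta_m$, so $h_{\delta_m}(\gamma_j)\ge\delta_m\gamma_j/2$. Hence, by (4),

$$P_m(x^k)-\sigma_m\ \ge\ \delta_m\big(qm-(1-\tfrac q2)-(1-q)\big)\ =\ q(m-b)\delta_m\ \ge\ q(m+1)\delta_{m+1}. \tag{8}$$

For $m<l\le M$ we have $n_l>k$, so $P_l(x^k)=q\delta_lS_k$. Also $f_{M+1}(x^k)\le q\delta_{M+1}S_k$. By (6) and (8),

$$f_{m+1}(x^k)\le q(m+1)\delta_{m+1}\le P_m(x^k)-\sigma_m.$$

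Thus $\pi_m(x^k)=1$, and $f_m$ has the same value and gradient at $x^k$ as $P_m-\sigma_m/2$. For $k<t$, it follows from (5) and (7) that $\nabla f(x^k)=\nabla\tilde f(x^k)$, with the same weights $\omega_l$. So $x^0,\dots,x^t$ is the run of Algorithm 1 on $f$. At $k=t$, (6) and (8) give

$$f(x^t)\ge f_M(x^t)\ge q(M+1)^{1-\beta}. \tag{9}$$

**The run is long.** Let $k<t$ and $D\le l\le\lfloor S_k\rfloor$. Since $h_{\delta_l}(u)\le\delta_lu$ for $u\ge0$,

$$P_l(x^k)\le\delta_l\big(qS_{n_l}-(1-q)(S_k-S_{n_l})\big)\le\delta_l\big(2l-(1-q)S_k\big).$$

If $\omega_l>0$, then $\pi_l(x^k)>0$, so $P_l(x^k)>f_{l+1}(x^k)\ge0$. This forces $l>(1-q)S_k/2$. Consequently,

$$\gamma_{k+1}\le\big((1-q)S_k/2\big)^{-\beta}.$$

The steps taken from points with $S_k\ge M/2$ have total length at least $M/2-1$. Therefore

$$t\ge(M/2-1)\big((1-q)M/4\big)^\beta.$$

Together with (9), this shows that $t^\alpha f(x^t)/D^2$ is at least a positive constant times $M^{\alpha(\beta+1)-(\beta-1)}$. The exponent is positive, so the quantity exceeds $C$ for large $M$. $\square$

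## 9 Proof of Lemma 6

Fix $k$, and write $g=\nabla\mathcal L(v)$, $\theta=\theta_k$ and $\epsilon_k=F(w^k)-F(w^*)$. The optimality conditions for the $\eta_l$ say that

$$\rho:=-g-\kappa_1\eta\in\partial\mathcal R(v+\eta).$$

In particular, $\mathcal R_j(v_j+\eta_j)-\mathcal R_j(v_j)\le\rho_j\eta_j$. Adding (2) gives the usual descent estimate,

$$F(w^{k+1})\le\mathcal L(v)+\mathcal R(v)-\frac{\kappa_1}2\|\eta\|_\infty^2.$$

A convex, positively homogeneous function is subadditive. Hence, for every $d$,

$$\langle\rho,d\rangle\le\mathcal R(v+\eta+d)-\mathcal R(v+\eta)\le\mathcal R(d).$$

By convexity of $\mathcal L$,

$$\mathcal L(v)-\mathcal L(v+d)\le\langle\rho+\kappa_1\eta,\,d\rangle\le\mathcal R(d)+\frac{\kappa_1}2\|\eta\|_\infty^2+\frac{\kappa_1}2\|d\|_1^2.$$

Combining this with the descent estimate, we obtain

$$F(w^{k+1})\le\mathcal L(v+d)+\mathcal R(v)+\mathcal R(d)+\frac{\kappa_1}2\|d\|_1^2. \tag{10}$$

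Now take $d=\theta w^*$, so that $v+d=(1-\theta)w^k+\theta w^*$.

(a) Convexity of $\mathcal L$ and homogeneity of $\mathcal R$ turn (10) into

$$\epsilon_{k+1}\le(1-\theta)\epsilon_k+\frac{\kappa_1}2\theta^2\|w^*\|_1^2.$$

With $\theta=2/(k+2)$, this implies $(k+1)(k+2)\epsilon_{k+1}\le k(k+1)\epsilon_k+2\kappa_1\|w^*\|_1^2$. Summing over $k<t$ proves (a).

(b) For quadratic $\mathcal L$ and $\mathcal R=0$, we have $\mathcal L(v+d)-\mathcal L(w^*)=(1-\theta)^2\epsilon_k$. With $\theta=1/(k+1)$, (10) becomes $(k+1)^2\epsilon_{k+1}\le k^2\epsilon_k+\frac{\kappa_1}2\|w^*\|_1^2$. Summing over $k<t$ gives (1). $\square$
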